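# The efficiency bound for sample trimming when the analyst chooses the sub-population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample trimming reduces variance by restricting attention to units whose treatment effects are easy to estimate. The standard rule minimizes the efficiency bound of a fixed sub-population (Crump et al., 2009), but inference with flexible models targets the units actually retained (Khan and Ugander, 2022). We ask how precisely this second quantity can be estimated when the analyst may retain any fraction $p$ of the sample. Our answer has three parts. First, we find the exact local minimax bound over all ways of choosing the units, including those that use the responses. Outside one degenerate case it is strictly below the variance of the standard optimal rule, and the ratio can be arbitrarily large. Second, we attain the bound under double machine learning rate conditions, with confidence intervals that hold simultaneously over a continuum of trimming fractions. Third, we determine how complicated a sub-population must be to realize the gain. In a Gaussian model with $\beta$-smooth regressions on $[0,1]^d$, the minimax constant switches from the classical value to the new one at $n^{1/(2\beta+1)}$ boxes, whatever the dimension, and at boundary size $n^{1/(2\beta+d)}$.

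## 1 Introduction

In an observational study, a few units with extreme propensities or noisy responses can account for most of the variance of a treatment effect estimate. Crump et al. (2009) showed that, among fixed subsets of covariate space, the efficiency bound is smallest for a set $\{k(x)\le\gamma\}$, where $k$ is a unit's contribution to the variance. Khan and Ugander (2022) developed this rule for heteroscedastic data and non-parametric models. They also argued that the target should be the average effect among the sample units that were in fact retained.

The rule is therefore optimized for a fixed estimand and then used for a data-dependent one. In this paper we ask whether it remains optimal. An analyst must name at least $pn$ of the $n$ units and estimate their unweighted average effect. How small can the error be, and which units should be named?

**Motivation and interpretation.** Suppose that we must retain half of a noisy stratum. The usual estimator gives weight one to the responses in that half and weight zero to the rest. If the half is chosen at random, however, its average effect differs from that of the stratum only by an amount that a regression can predict. We can then use every response in the stratum with weight one half, which halves the stratum's contribution to the variance. In general, retaining a unit with probability $w$ costs $w^2k$ in place of $wk$. A linear cost favors a cut-off, while a quadratic cost favors $w=\min(1,\gamma/k)$.

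**Inference after trimming.** We turn this observation into a method that trims on $U_ik(X_i)$, where the $U_i$ are independent uniform variables (Theorem 1). No other way of choosing and analyzing a subsample does better (Theorem 2). The estimation error varies smoothly with $p$ in the limit, which yields a simple simultaneous critical value (Theorem 3).

**Simple sub-populations.** A randomly thinned sample has no short description in terms of covariates, so one may object that the gain is bought with interpretability. Theorem 4 locates this trade-off. Below an explicit complexity threshold the classical variance is exactly minimax, even for sets chosen using the responses. Above it, the whole gain is available.

### 1.1 Related work

The benchmark for an unweighted subsample is the cut-off variance of Crump et al. (2009), which Khan and Ugander (2022) attain under fourth-root rate conditions. Smaller variances are known for *weighted* estimands, with optimal weights proportional to $1/k$ (Crump et al., 2006; Li et al., 2018).

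Two papers are especially close to ours. Poirier and Słoczyński (2024) show that a weighted estimand is the population effect in a randomized sub-population $\{U\le w(X)\}$, and they find how large that sub-population can be. We use this representation. Our target, the effect in the realized subsample, differs from theirs at the $n^{-1/2}$ scale. Kallus and Santacatterina (2019) numerically optimize a subsample together with a linear estimator over a kernel class, and prove root-$n$ consistency. To our knowledge, neither the efficiency bound over data-dependent subsamples nor the complexity thresholds have been obtained before.

Several ingredients are borrowed. Capped inverse-variance weights appear in de Chaisemartin (2021), as a minimax-linear estimator of the untrimmed effect. Our selection step is sequential Poisson sampling, also called priority sampling (Ohlsson, 1998; Duffield et al., 2007). Armstrong and Kolesár (2018) give simultaneous bands for cut-off trimming, and our band uses the upcrossing bound of Davies (1977). Study populations defined by trees and boxes were proposed by Traskin and Small (2011) and Fogarty et al. (2016). Other tools are credited where they are used.

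## 2 Model and notation

We observe $n$ i.i.d. copies of covariates, a binary treatment and a response, $(X,Z,Y)\sim P$, and we assume unconfoundedness. Let $e(x)$ be the propensity score. Let $\mu_z(x)$ and $\sigma_z^2(x)$ be the conditional mean and variance in arm $z$, and put $\tau=\mu_1-\mu_0$. We assume $\eta\le e\le1-\eta$ and $\eta\le\sigma_z^2\le1/\eta$ for some $\eta>0$. Define
$$
k=\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e},\qquad R=\frac{Z\{Y-\mu_1(X)\}}{e(X)}-\frac{(1-Z)\{Y-\mu_0(X)\}}{1-e(X)},
$$
so that $E[R\mid X,Z]=0$ and $E[R^2\mid X]=k(X)$.

Fix $p\in(0,1)$. A *procedure* returns a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge pn$ and an estimate $T$ of
$$
\tau_S=\frac1{|S|}\sum_{i\in S}\tau(X_i).
$$
Both outputs may depend on all the data and on auxiliary randomness. When $S=\{i:X_i\in\hat A\}$ we write $\tau_{\hat A}$, which is the estimand of Khan and Ugander.

We write $E[w]$ for $E[w(X)]$, $\mathbb P_n$ for the sample mean, and $\|\cdot\|$ for the $L^2(P)$ norm. Constants $C$ may change from line to line.

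## 3 Trimming methods

### 3.1 Two variance bounds

For a fixed set $A$, the efficiency bound is $E[k\mathbf 1_A]/P(A)^2$. Let $F(u)$ be the minimum of $E[wk]$ over functions $0\le w\le1$ with $E[w]=u$. Equivalently, $F(u)$ is the integral over $[0,u]$ of the quantile function of $k(X)$. The best cut-off rule that retains at least a fraction $p$, with ties broken at random, has variance
$$
V^{\rm cut}(p)=\min_{p\le u\le1}F(u)/u^2 .
$$
We compare this with
$$
V^*(p)=\frac{E[w^{*2}k]}{p^2},\qquad\text{where } w^*=\min(1,\gamma/k)\text{ and }\gamma\text{ solves }E[w^*]=p.
$$

**Proposition 1.** *We have $V^*(p)\le V^{\rm cut}(p)$, with equality only if $k(X)$ is almost surely constant. If $p\le(\operatorname{ess\,inf}k)\,E[1/k]$, then $V^*(p)=1/E[1/k]$.*

The value $1/E[1/k]$ is the variance for the optimally weighted estimand, which under homoscedasticity is the overlap-weighted one. All proofs appear in Appendix A.

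### 3.2 Priority trimming

**Algorithm 1.**

1. Fit $\hat\mu_0,\hat\mu_1,\hat e,\hat k$ by cross-fitting. Let $\hat\tau_i,\hat k_i,\hat R_i$ be the plug-in values of $\tau(X_i),k(X_i),R_i$.
2. Draw independent $U_i\sim{\rm Unif}(0,1)$. Let $S_p$ consist of the $\lceil pn\rceil$ units with the smallest values of $U_i\hat k_i$, and let $\hat\gamma_p$ be the largest of these values.
3. Set $\hat w_i=\min(1,\hat\gamma_p/\hat k_i)$. Return $S_p$ together with
$$
T_p=\frac1{|S_p|}\Big(\sum_{i\in S_p}\hat\tau_i+\sum_{i=1}^n\hat w_i\hat R_i\Big),\qquad \hat V_p=\frac{n}{|S_p|^2}\sum_{i=1}^n\hat w_i^2\hat R_i^2 .
$$

The residual sum runs over all units, so a trimmed unit leaves the estimand but still informs the estimate.

## 4 Inference after trimming

### 4.1 Asymptotic linearity

Our first assumption is the usual one in double machine learning (Chernozhukov et al., 2018).

**Assumption 1.** The fits use a fixed number of folds, of equal size up to rounding. In each fold, $\eta\le\hat e\le1-\eta$, the errors $\|\hat e-e\|$ and $\|\hat\mu_z-\mu_z\|$ are $o_P(1)$, and $\|\hat e-e\|\,\|\hat\mu_z-\mu_z\|=o_P(n^{-1/2})$ for $z=0,1$.

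Khan and Ugander need the rate condition only on the retained set. We need it everywhere, because we use every residual.

**Assumption 2.** In each fold, $\hat k$ takes values in a fixed interval $[a,b]\subset(0,\infty)$, and $\|\hat k-\bar k\|=o_P(1)$ for a fixed function $\bar k$ with values in $[a,b]$.

We require no rate for $\hat k$ and no density for $\bar k(X)$, and $\bar k$ may differ from $k$. Write $w_\gamma=\min(1,\gamma/\bar k)$, and let $\gamma_p$ be the smallest solution of $E[w_\gamma]=p$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $p_0>0$, uniformly over $p\in[p_0,1]$,*
$$
T_p-\tau_{S_p}=\frac1{pn}\sum_{i=1}^nw_{\gamma_p}(X_i)R_i+o_P(n^{-1/2}),\qquad \hat V_p=V_p+o_P(1),
$$
*where $V_p=E[w_{\gamma_p}^2k]/p^2$. In particular, $\sqrt n(T_p-\tau_{S_p})\xrightarrow{d}N(0,V_p)$. If $\bar k\propto k$, then $V_p=V^*(p)$.*

### 4.2 Optimality

A procedure that sees the responses might hope to do better still, by selecting units on which its estimate happens to be accurate. The next result rules this out. Let $\mathcal N(\epsilon)$ contain the laws $Q$ that give $(X,Z)$ the same distribution as $P$ and satisfy $|dQ/dP-1|\le\epsilon$. Write $\tau_S(Q)$ for the estimand under $Q$.

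**Theorem 2.** *Let $\ell:[0,\infty)\to[0,\infty)$ be bounded and nondecreasing, and let $\zeta\sim N(0,1)$. Every sequence of procedures satisfies*
$$
\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal N(r/\sqrt n)}E_Q\,\ell\big(\sqrt n\,|T-\tau_S(Q)|\big)\ \ge\ E\,\ell\big(\sqrt{V^*(p)}\,|\zeta|\big).
$$
*If Assumptions 1 and 2 hold at $P$ with $\bar k\propto k$, then for Algorithm 1 the supremum converges to the right side for every $r$.*

Indicator losses show that no fixed-length interval that is asymptotically shorter can have locally uniform coverage. By truncation, the lower bound also holds for squared error.

The proof perturbs $\tau$ in the direction $\min(k,\gamma)$. This one perturbation moves the average effect of *every* admissible subsample by at least a common amount, so no choice of $S$ escapes it.

## 5 Simultaneous trimming

Khan and Ugander let the analyst choose among a few pre-specified trimming fractions, using a bootstrap. With one draw of the $U_i$, our sets $S_p$ are nested, and a whole interval of fractions can be covered without resampling.

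**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\Phi$ be the standard normal distribution function, let $\alpha\in(0,1)$, and let $q>0$ solve*
$$
2\{1-\Phi(q)\}+\frac{\log(b/a)}{2\pi}\exp(-q^2/2)=\alpha .
$$
*Then, for every $p_0>0$,*
$$
\liminf_{n\to\infty}\ \operatorname{pr}\Big(|T_p-\tau_{S_p}|\le q\sqrt{\hat V_p/n}\ \text{ for all }p\in[p_0,1]\Big)\ge1-\alpha .
$$

For $\alpha=0.05$, it suffices to take $q=2.46$ when $b/a=100$, and $q=2.67$ when $b/a=10^4$. These values do not depend on $p_0$.

## 6 Examples

The following figures are computed from the asymptotic formulas.

**Uniform propensities.** Let $\sigma_0=\sigma_1=1$, let $e(X)$ be uniform on $[\eta,1-\eta]$, and let $\eta\to0$. Take $\gamma=1/\{t(1-t)\}$ with $t\le1/2$. The cut-off rule retains a fraction $1-2t$ and has variance $2\log\{(1-t)/t\}/(1-2t)^2$. Priority trimming retains a further fraction $\rho=t(1-2t/3)/(1-t)$ and has variance $[2\log\{(1-t)/t\}+\gamma\rho]/(1-2t+\rho)^2$.

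| Method | Fraction trimmed | Variance |
|---|---|---|
| Best cut-off ($t\approx0.102$) | 20.4% | 6.87 |
| Priority trimming, $t=0.1$ | 9.6% | 6.79 |
| Priority trimming, $t=0.5$ | 33.3% | 6.00 |

Priority trimming thus beats every cut-off while removing fewer than half as many units as the best one.

**A noisy minority.** Let $k=1$ with probability $u<p$, and let $k=\Lambda\ge(1-u)/(p-u)$ otherwise. Then
$$
V^{\rm cut}(p)=\min\Big\{\frac{u+\Lambda(p-u)}{p^2},\ u+\Lambda(1-u)\Big\},\qquad V^*(p)=\frac{u+\Lambda(p-u)^2/(1-u)}{p^2}.
$$
For $u=0.8$ and $\Lambda=100$, the untrimmed variance is 20.8. Trimming 10% gives 13.3 with a cut-off and 7.2 with priority trimming. Taking $u=p-\Lambda^{-1/2}$ makes $V^{\rm cut}(p)/V^*(p)$ grow like $\Lambda^{1/2}$, so the ratio is unbounded at every fixed $p$.

## 7 Interpretive issues

The set $S_p$ is an explicit list of units, but an analyst may want a region of covariate space that is easy to describe. We take covariates in $[0,1]^d$ and consider two classes of regions.

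- $\mathcal A_m^{\rm box}$ contains the unions of at most $m$ disjoint axis-parallel boxes. It includes every region defined by a decision tree with $m$ leaves.
- $\mathcal A_m^{\rm bdy}$ contains the Borel sets $A$ with $\operatorname{vol}(\partial_rA)\le mr$ for all $r>0$. Here $\partial_rA$ is the set of points of the cube within sup-norm distance $r$ of both $A$ and $[0,1]^d\setminus A$. Thus $m$ bounds the size of the boundary.

For $\beta>0$, put $s=\lceil\beta\rceil-1$. Let $\|g\|_\beta$ be the Hölder norm, which bounds the derivatives of $g$ up to order $s$ and the $(\beta-s)$-Hölder constants of those of order $s$.

We work in the following model. The density $f$ of $X$ and the functions $e,\sigma_0^2,\sigma_1^2$ are known and have finite Hölder norm, and $f$ is bounded away from zero. Responses are conditionally Gaussian, with unknown means satisfying $\|\mu_z\|_\beta\le L$ for a given $L>0$. For a class $\mathcal A$, define
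$$
\mathcal R_n(\mathcal A)=\inf_{(\hat A,T)}\ \sup_{\mu_0,\mu_1}\ n\,E(T-\tau_{\hat A})^2 .
$$
The infimum is over all procedures that choose a region $\hat A\in\mathcal A$ containing at least $pn$ sample points.

**Theorem 4.** *Let $(\mathcal A_m,m_n^*)$ be either $(\mathcal A_m^{\rm box},\,n^{1/(2\beta+1)})$ or $(\mathcal A_m^{\rm bdy},\,n^{1/(2\beta+d)})$, and let $m_n\to\infty$. Then*
$$
\lim_{n\to\infty}\mathcal R_n(\mathcal A_{m_n})=\begin{cases}V^{\rm cut}(p)&\text{if }m_n/m_n^*\to0,\\[2pt] V^*(p)&\text{if }m_n/m_n^*\to\infty .\end{cases}
$$

The first case gives the classical bound a new justification, since it covers all simple regions however they are selected. The second case is attained by regions made of thin stripes that cover a local proportion of about $w^*(x)$. There is no logarithmic gap between the two cases.

The boundary threshold is the reciprocal of the usual bandwidth for estimating $\tau$. In this sense, a region beats the classical bound only by having features finer than the resolution at which $\tau$ can be learned.

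## 8 Conclusion

We have shown that the efficiency bound for sample trimming is $V^*(p)$ when the analyst is free to choose the retained units, and that a small change to existing practice attains it. The classical bound governs sub-populations of low complexity. Two questions remain open.

**The critical window.** Theorem 4 does not give the risk when $m_n$ is a constant multiple of $m_n^*$. Its constructions also use a smooth covariate density, and we do not know whether the thresholds change without one.

**Unit-level effects.** Our estimand averages conditional effects $\tau(X_i)$. For the average of the realized differences $Y_i(1)-Y_i(0)$, random selection adds noise that covariates cannot predict, so our bound does not cover that target.

## References

- Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.* 85.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU* 4.
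- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2006). Moving the goalposts. NBER working paper.
- Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.
- Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64.
- de Chaisemartin, C. (2021). The minimax estimator of the average treatment effect, among linear combinations of estimators of bounded conditional average treatment effects. arXiv:2105.08766.
- Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54.
- Fogarty, C. B., Mikkelsen, M. E., Gaieski, D. F. and Small, D. S. (2016). Discrete optimization for interpretable study populations and randomization inference in an observational study of severe sepsis mortality. *J. Am. Stat. Assoc.* 111.
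- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Kallus, N. and Santacatterina, M. (2019). Optimal estimation of generalized average treatment effects using kernel optimal matching. arXiv:1908.04748.
- Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.
- Krieg, D. and Novak, E. (2017). A universal algorithm for multivariate integration. *Found. Comput. Math.* 17.
- Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Am. Stat. Assoc.* 113.
- Ohlsson, E. (1998). Sequential Poisson sampling. *J. Off. Stat.* 14.
- Poirier, A. and Słoczyński, T. (2024). Quantifying the internal validity of weighted estimands. arXiv:2404.14603.
- Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* 33.
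- Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.
- Traskin, M. and Small, D. S. (2011). Defining the study population for an observational study to ensure sufficient overlap: a tree approach. *Stat. Biosci.* 3.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zuo, L., Niu, R. and Varshney, P. K. (2011). Conditional posterior Cramér–Rao lower bounds for nonlinear sequential Bayesian estimation. *IEEE Trans. Signal Process.* 59.

## Appendix A. Proofs

We abbreviate $V^*(p)$ to $V^*$ and put $h=w^*k=\min(k,\gamma)$. The function $\gamma-h$ is nonnegative and vanishes unless $w^*=1$. Hence $E[\gamma-h]=E[w^*(\gamma-h)]=\gamma p-p^2V^*$, that is,
$$
\gamma-E[\gamma-h]/p=pV^*. \tag{1}
$$
Also, for any function $g$ and any $S$ with $|S|\ge pn$,
$$
\frac1{|S|}\sum_{i\in S}g(X_i)\ \ge\ \gamma-\mathbb P_n|\gamma-g|/p. \tag{2}
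$$

### A.1 Proof of Proposition 1

Choose $0\le w\le1$ with $E[w]\ge p$ and $V^{\rm cut}(p)=E[wk]/E[w]^2$. By (1) and the Cauchy–Schwarz inequality,
$$
pV^*\le\gamma-\frac{E[w(\gamma-h)]}{E[w]}=\frac{E[ww^*k]}{E[w]}\le\frac{E[w^2k]^{1/2}}{E[w]}\,p\sqrt{V^*}.
$$
Thus $V^*\le E[w^2k]/E[w]^2\le V^{\rm cut}(p)$.

Equality throughout forces $w\propto w^*$ and $w\in\{0,1\}$ almost surely. Since $w^*>0$, this gives $w=1$, then $w^*=p<1$, and finally $k=\gamma/p$.

Under the condition in the last claim, $\gamma=p/E[1/k]$ and $w^*=\gamma/k$. Substituting gives $V^*=1/E[1/k]$. ∎

### A.2 Proof of Theorem 1

We begin with a standard maximal inequality.

**Lemma 1.** *For independent pairs $(\xi_i,D_i)$ of real random variables with $E[D_i^2]<\infty$,*
$$
E\sup_t\Big|\sum_i\big(D_i\mathbf 1\{\xi_i\le t\}-E[D_i\mathbf 1\{\xi_i\le t\}]\big)\Big|\le4\Big(\sum_iE[D_i^2]\Big)^{1/2}.
$$

*Proof.* Symmetrize with independent signs, at the cost of a factor 2. Given the pairs, the symmetrized sums are partial sums of independent centered variables, taken in the order of the $\xi_i$. Doob's $L^2$ inequality gives the other factor 2. ∎

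*Proof of Theorem 1.* In this proof $\gamma$ ranges over $[0,b]$. Put
$$
I_{\gamma i}=\mathbf 1\{U_i\hat k_i\le\gamma\},\quad \hat w_{\gamma i}=\min(1,\gamma/\hat k_i),\quad \psi_i=\tau(X_i)+R_i,\quad \hat\psi_i=\hat\tau_i+\hat R_i.
$$
At $\gamma=\hat\gamma_p$ we have the identity
$$
|S_p|(T_p-\tau_{S_p})=\sum_i(I_{\gamma i}-\hat w_{\gamma i})\{\hat\tau_i-\tau(X_i)\}+\sum_i\hat w_{\gamma i}(\hat\psi_i-\psi_i)+\sum_i\hat w_{\gamma i}R_i. \tag{3}
$$
The bounds on $e$, $\hat e$ and $\sigma_z^2$ give $\|\hat R-R\|\le C(\|\hat e-e\|+\sum_z\|\hat\mu_z-\mu_z\|)$ in each fold. Markov's inequality within folds therefore yields
$$
\frac1n\sum_i\Big[\{\hat\tau_i-\tau(X_i)\}^2+(\hat R_i-R_i)^2+|\hat k_i-\bar k(X_i)|(1+R_i^2)\Big]=o_P(1). \tag{4}
$$
We treat the three sums in (3) uniformly in $\gamma$, and then handle the cut-off.

*First sum.* Condition on the data and apply Lemma 1 with $\xi_i=U_i\hat k_i$. For any $D_i$ determined by the data,
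$$
\sup_\gamma\Big|\sum_i(I_{\gamma i}-\hat w_{\gamma i})D_i\Big|=O_P(1)\Big(\sum_iD_i^2\Big)^{1/2}. \tag{5}
$$
By (4), the first sum is $o_P(\sqrt n)$.

*Second sum.* Work in one fold, conditionally on the others. Since $\hat w_{\gamma i}=\int_0^1\mathbf 1\{\hat k_i\le\gamma/u\}\,du$, Lemma 1 bounds the centered sum by $O_P(\sqrt n\,\|\hat\psi-\psi\|)=o_P(\sqrt n)$. Its mean is $o_P(\sqrt n)$ by Assumption 1 and Cauchy–Schwarz, because
$$
E[\hat\psi-\psi\mid X]=(\hat e-e)\Big(\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big).
$$

*Third sum.* We have $w_\gamma=\int_0^\gamma\bar k^{-1}\mathbf 1\{\bar k>t\}\,dt$, and likewise for $\hat w_\gamma$. In one fold, conditionally on the others, Cauchy–Schwarz in $t$ and $E[R\mid X]=0$ give
$$
E\sup_\gamma\Big|\sum_i\{\hat w_{\gamma i}-w_\gamma(X_i)\}R_i\Big|^2\le Cn\int_0^b\Big\|\frac{\mathbf 1\{\hat k>t\}}{\hat k}-\frac{\mathbf 1\{\bar k>t\}}{\bar k}\Big\|^2dt\le Cn\|\hat k-\bar k\|.
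$$
So (3) equals $\sqrt n\,\{G_n(\hat\gamma_p)+o_P(1)\}$, where $G_n(\gamma)=n^{-1/2}\sum_iw_\gamma(X_i)R_i$. The same integral representation and Cauchy–Schwarz show that
$$
\sup_{\gamma\ne\gamma'}\frac{|G_n(\gamma)-G_n(\gamma')|^2}{|\gamma-\gamma'|}\le\int_0^bG_n'(t)^2\,dt=O_P(1). \tag{6}
$$

*The cut-off.* Let $H(\gamma)=E[w_\gamma]$. Note that $|\hat w_{\gamma i}-w_\gamma(X_i)|\le|\hat k_i-\bar k(X_i)|/a$. Combine this with (4), with (5) for $D_i=1$, and with the uniform law of large numbers for the Lipschitz family $w_\gamma$. The result is $\sup_p|H(\hat\gamma_p)-p|=o_P(1)$.

Let $b_0=\operatorname{ess\,sup}\bar k$. Both $H$ and $G_n$ are constant on $[b_0,b]$, and $H$ is continuous and strictly increasing on $[0,b_0]$. Hence $\sup_p|\min(\hat\gamma_p,b_0)-\gamma_p|=o_P(1)$, and (6) gives the expansion.

Finally, (4) gives $n^{-1}\sum_i\hat w_{\gamma i}^2\hat R_i^2=\mathbb P_n(w_\gamma^2R^2)+o_P(1)$ uniformly in $\gamma$. The right side converges uniformly to the continuous function $E[w_\gamma^2k]$, which proves the claim about $\hat V_p$. ∎

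### A.3 Proof of Theorem 2

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Suppose $(Q_t)$ is differentiable in quadratic mean at $0$ with information $I>0$. Then any estimators $\hat t$ satisfy
$$
\sup_{J}\liminf_n\max_{u\in J}E_{Q_{u/\sqrt n}}\ell(|\sqrt n\,\hat t-u|)\ge E\,\ell(|\zeta|/\sqrt I),
$$
where $J$ ranges over finite subsets of $\mathbb R$. Randomized estimators are covered by attaching an independent uniform variable to each observation.

Throughout, $R$ is defined under $P$. For $Q\in\mathcal N(\epsilon)$, the conditional effect under $Q$ is then $\tau(x)+E_Q[R\mid X=x]$.

*Lower bound.* Truncate $R$ to $[-M,M]$ and center it given $(X,Z)$. Call the result $R_M$, so that $R_M\to R$ in $L^2$. For small $t$ define $dQ_t=(1+tw^*R_M)\,dP$. This family is differentiable in quadratic mean, and $Q_t\in\mathcal N(2M|t|)$. Its conditional effect is $\tau+th_M$, where $h_M=w^*E[R_MR\mid X]$. As $M\to\infty$, we have $h_M\to h$ in $L^1$, and the information $I_M$ tends to $p^2V^*$.

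Fix $0<c<pV^*$. By (1), $\gamma-E|\gamma-h_M|/p>c$ for all large $M$. Let $\bar h_S$ be the average of $h_M(X_i)$ over $S$. By (2), with probability tending to one, $\bar h_S\ge c$ for all admissible $S$ at once. This event involves only the covariates, so its probability does not depend on $t$.

On this event set $\hat t=\{T-\tau_S(P)\}/\bar h_S$, and otherwise set $\hat t=0$. This is an estimator in the submodel, and on the event
$$
|T-\tau_S(Q_t)|=\bar h_S\,|\hat t-t|\ge c\,|\hat t-t|.
$$
The cited theorem, applied to the loss $\ell(c\,\cdot)$, gives the lower bound $E\,\ell(c|\zeta|/\sqrt{I_M})$. Now let $M\to\infty$ and $c\uparrow pV^*$.

*Attainment.* Take any sequence $Q_n\in\mathcal N(r/\sqrt n)$ and put $\Delta_n=E_{Q_n}[R\mid X]$, so that $|\Delta_n|\le Cr/\sqrt n$. The proof of Theorem 1 shows that $n^{-1}\sum_i|\hat w_i-w^*(X_i)|=o_P(1)$. Together with (5), this gives
$$
\tau_{S_p}(Q_n)-\tau_{S_p}(P)=\mathbb P_n(w^*\Delta_n)/p+o_P(n^{-1/2}).
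$$
By Theorem 1,
$$
\sqrt n\{T_p-\tau_{S_p}(Q_n)\}=\sqrt n\,\mathbb P_n\{w^*(R-\Delta_n)\}/p+o_P(1).
$$
The sample likelihood ratio has second moment at most $\exp(r^2)$, so the remainder is also negligible under $Q_n$. Under $Q_n$ the summands are centered, their squares are uniformly integrable, and their variance tends to $p^2V^*$. Lindeberg's theorem gives the limit $N(0,V^*)$. Since $\ell$ is bounded with countably many discontinuities, the risks converge along every such sequence. ∎

### A.4 Proof of Theorem 3

By (6) and the central limit theorem, $G_n$ converges in $C[0,b]$ to a Gaussian process $G$ with covariance $\langle u_\gamma,u_{\gamma'}\rangle$, where $u_\gamma=w_\gamma\sqrt k$. The standardized process $\tilde G(\gamma)=G(\gamma)/\|u_\gamma\|$ is constant on $(0,a]$. By Theorem 1, it suffices to show that $\operatorname{pr}(\sup_{[a,b]}|\tilde G|\ge q)\le\alpha$.

The map $\gamma\mapsto u_\gamma$ is Lipschitz in $L^2$, with derivative $u_\gamma\mathbf 1\{\bar k>\gamma\}/\gamma$ for almost every $\gamma$. Put $\theta=\|u_\gamma\mathbf 1\{\bar k>\gamma\}\|^2/\|u_\gamma\|^2$. The unit vector $u_\gamma/\|u_\gamma\|$ then moves at speed $\sqrt{\theta(1-\theta)}/\gamma\le1/(2\gamma)$. Its path over $[a,b]$ therefore has length at most $\frac12\log(b/a)$.

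If standard normal variables $\zeta,\zeta'$ have correlation $\cos\phi$ with $\phi\in[0,\pi]$, polar coordinates give
$$
\operatorname{pr}(\zeta\le q<\zeta')\le\phi\exp(-q^2/2)/(2\pi).
$$
Sum this over consecutive points of a grid and over both signs, and add $\operatorname{pr}(|\tilde G(a)|>q)$. Refining the grid gives
$$
\operatorname{pr}\Big(\sup_{[a,b]}|\tilde G|>q\Big)\le2\{1-\Phi(q)\}+\frac{\log(b/a)}{2\pi}\exp(-q^2/2).
$$
This holds for every $q>0$ and the right side is continuous, so it also holds with $\ge q$ on the left. ∎

### A.5 Proof of Theorem 4

We prove one lemma for the lower bounds and one for the upper bounds.

The first is a van Trees inequality (Gill and Levit, 1995) applied conditionally on the data, in the spirit of Zuo et al. (2011). Conditioning lets the direction of perturbation depend on the selected set. Put
$$
K=\frac{Z\sigma_1^2}{e^2}+\frac{(1-Z)\sigma_0^2}{(1-e)^2},
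$$
which is bounded and satisfies $E[K\mid X]=k$.

**Lemma 2.** *There is a constant $c_0>0$, depending only on the model, with the following property. Let $g_\theta=\sum_j\theta_j\phi_j$ be a finite sum, and suppose $\|g_\theta\|_\beta\le c_0$ whenever $|\theta_j|\le\rho_j$ for all $j$. Let $(S,T)$ be any procedure. Let $v$ be any vector determined by the data and the procedure's output, with $|v_j|\le1/p$. Then*
$$
\sup_{\mu_0,\mu_1}nE(T-\tau_S)^2\ge E\Big[\frac2{|S|}\sum_{i\in S}(kg_v)(X_i)-\mathbb P_n(Kg_v^2)\Big]-\frac Cn\sum_j\rho_j^{-2},
$$
*where $C$ depends only on $p$, and the expectation on the right is under the prior constructed below.*

*Proof.* Set $\mu_1=g_\theta\sigma_1^2/e$ and $\mu_0=-g_\theta\sigma_0^2/(1-e)$. For small $c_0$ these means belong to the model, and $\tau=kg_\theta$. Let the $\theta_j/\rho_j$ be independent with density $\pi_0(u)\propto(1-u^2)_+^3$. The function
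$$
\iota(u)=-(\log\pi_0)''(u)=6(1+u^2)/(1-u^2)^2
$$
is positive and has finite mean under $\pi_0$.

Condition on the data and the auxiliary randomness, which fixes $S$, $T$ and $v$. The posterior density $\pi$ of $\theta$ is $C^2$ and compactly supported. Let $\partial$ denote differentiation in the direction $v/n$, and put $W=\partial\log\pi$. Integration by parts gives
$$
E_\pi[(T-\tau_S)W]=\partial\tau_S=\frac1{n|S|}\sum_{i\in S}(kg_v)(X_i).
$$
Since $\int\partial^2\pi=0$ and the likelihood is Gaussian,
$$
E_\pi[W^2]=E_\pi[-\partial^2\log\pi]\le\frac1n\mathbb P_n(Kg_v^2)+\frac1{n^2p^2}\sum_j\rho_j^{-2}E_\pi[\iota(\theta_j/\rho_j)].
$$
Now use $(T-\tau_S)^2\ge2(T-\tau_S)W-W^2$, multiply by $n$, and average over the data. ∎

**Lemma 3.** *Let $0\le w\le1$ be a fixed function with $E[w]>p$. Suppose there are random sets $A_n\in\mathcal A_{m_n}$, independent of the data, such that*
$$
\sup_{\|g\|_\beta\le1}E\Big(\int(\mathbf 1_{A_n}-w)\,g\,dx\Big)^2=o(1/n). \tag{7}
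$$
*Then $\limsup_n\mathcal R_n(\mathcal A_{m_n})\le E[w^2k]/E[w]^2$.*

*Proof.* Use two folds and the true $e$. Take estimates $\hat\mu_z$ in the Hölder ball with $E\|\hat\mu_z-\mu_z\|^2\to0$ uniformly over the model. A histogram estimate projected in $L^2(P)$ onto this compact convex set will do. Put $S=\{i:X_i\in A_n\}$ and
$$
T=\frac1{|S|}\Big(\sum_{i\in S}\hat\tau_i+\sum_iw(X_i)\hat R_i\Big).
$$
Identity (3) holds with $\mathbf 1_{A_n}(X_i)$ and $w(X_i)$ in place of $I_{\gamma i}$ and $\hat w_{\gamma i}$. Its third sum has second moment $nE[w^2k]$. In each fold, the second sum has conditional mean zero and second moment $o(n)$.

Given $A_n$ and the other fold, one fold's part of the first sum has second moment at most
$$
n\|\hat\tau-\tau\|^2+n^2\Big(\int(\mathbf 1_{A_n}-w)(\hat\tau-\tau)f\,dx\Big)^2.
$$
The function $(\hat\tau-\tau)f$ has bounded Hölder norm and is independent of $A_n$. By (7), the display has expectation $o(n)$. Therefore $E[|S|^2(T-\tau_S)^2]=nE[w^2k]+o(n)$, uniformly over the model.

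Fix $p'\in(p,E[w])$. By (7) applied to $f$, Chebyshev's inequality and Hoeffding's inequality, $\operatorname{pr}(|S|<p'n)=o(1/n)$. On that event, report the whole cube and the estimate $0$, with error at most $2L$. The resulting procedure has risk at most $E[w^2k]/p'^2+o(1)$. Let $p'\uparrow E[w]$. ∎

*Proof of Theorem 4.* Write $m=m_n$. Steps 1 to 3 give the lower bounds, and Steps 4 to 6 give the upper bounds.

**Step 1: the lower bound $V^*$, for any $m$.** Since $w^*$ is continuous, there is a smooth $\phi$ with $\|\phi-w^*\|_\infty\le\epsilon$. Apply Lemma 2 with this single function, a fixed small $\rho$, and $v=1/p$. By (1) and (2), the lower bound is at least $2V^*-V^*-C\epsilon-o(1)$. Let $\epsilon\to0$.

**Step 2: the lower bound $V^{\rm cut}(p)$, when $m=o(m_n^*)$.** Fix $\epsilon\in(0,1/6)$. Step 3 constructs functions $\phi_j$ and amplitudes $\rho_j$ as in Lemma 2, and a class of sets $\mathcal C$, with three properties.

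1. $\sum_j\rho_j^{-2}=o(n)$.
2. $\mathcal C$ picks out at most $\exp\{o(n)\}$ subsets of any $n$ points.
3. For each $A\in\mathcal A_m$ there are $A^-,A^+\in\mathcal C$ and a sum $g^A$ of distinct $\phi_j$ such that $\mathbf 1_{A^-}\le g^A\le\mathbf 1_A\le\mathbf 1_{A^+}$ and $\operatorname{vol}(A^+\setminus A^-)\le(6d+1)\epsilon$.

Let $D_n$ be the supremum of $|(\mathbb P_n-P)(\xi\mathbf 1_B)|$ over $B\in\mathcal C$ and $\xi\in\{1,k,K\}$. By property 2, symmetrization and the maximal inequality for finitely many Rademacher sums, $E[D_n]\to0$. The law of $D_n$ does not depend on $\theta$.

Suppose the procedure selects $A$, and put $u=\mathbb P_n\mathbf 1_A\ge p$. Choose $v$ so that $g_v=g^A/u$. The bracket in Lemma 2 is then at least
$$
\frac{2\mathbb P_n(k\mathbf 1_{A^-})-\mathbb P_n(K\mathbf 1_{A^+})}{u^2}\ \ge\ \frac{P(k\mathbf 1_{A^+})}{u^2}-C(\epsilon+D_n)\ \ge\ \frac{F(u)}{u^2}-C(\epsilon+D_n).
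$$
The last step uses $P(A^+)\ge u-D_n$ and the fact that $F$ is increasing and Lipschitz. Here $C$ does not depend on $\epsilon$. Hence $\liminf_n\mathcal R_n\ge V^{\rm cut}(p)-C\epsilon$, and we let $\epsilon\to0$.

**Step 3: the functions $\phi_j$.** Take a smooth $\varphi\ge0$, supported on $[-1,1]$, whose integer translates sum to one. For positive integers $\mathbf N=(N_1,\dots,N_d)$, let $\mathcal D_{\mathbf N}$ consist of the functions $\prod_l\varphi(N_lx_l-j_l)$ with $0\le j_l\le N_l$. This is a partition of unity on the cube with at most $2^d\prod_lN_l$ members, and at most $2^d$ of them are nonzero at any point. Bounding derivatives up to order $s+1$ and interpolating gives
$$
\Big\|\sum_{\phi\in\mathcal D_{\mathbf N}}\theta_\phi\phi\Big\|_\beta\le C\,\big(\max_lN_l\big)^\beta\max_\phi|\theta_\phi|. \tag{8}
$$

*Boundary class.* Let $N=\lceil m/\epsilon\rceil$. Use $\mathcal D_{(N,\dots,N)}$ with all amplitudes equal to $cN^{-\beta}$. By (8), Lemma 2 applies for small $c$, and $\sum_j\rho_j^{-2}\le CN^{2\beta+d}=o(n)$. Let $\mathcal C$ consist of the unions of cells of the grid with side $1/N$. It has $2^{N^d}=\exp\{o(n)\}$ members.

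Let $g^A$ be the sum of the members of $\mathcal D_{(N,\dots,N)}$ that vanish outside $A$. Let $A^-$ be the union of the cells on which $g^A=1$, and let $A^+$ be the union of the cells that meet $A$. Every cell in $A^+\setminus A^-$ lies in $\partial_{3/N}A$, so these cells have total volume at most $3\epsilon$.

*Box class.* Boxes can have any aspect ratio, so we use a sparse-grid family (Smolyak, 1963). Let $M=2^J$ be the least power of two with $M\ge2^d\epsilon^{-d-1}m$. Use all the systems $\mathcal D_{(2^{r_1},\dots,2^{r_d})}$ for nonnegative integers $r_l$ that sum to $J$. Put $t(r)=J-\max_lr_l$, and give system $r$ the amplitude
$$
\rho_r=cM^{-\beta}2^{\beta t(r)/2}.
$$
At most $d(t+1)^{d-1}$ vectors $r$ have $t(r)=t$. By (8), $\|g_\theta\|_\beta\le Cc\sum_r2^{-\beta t(r)/2}$, which is at most $c_0$ for a small $c$ that does not depend on $J$. Moreover,
$$
\sum_j\rho_j^{-2}\le CM^{2\beta+1}\sum_r2^{-\beta t(r)}\le CM^{2\beta+1}=o(n).
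$$
Take $\mathcal C=\mathcal A_m^{\rm box}$, which picks out at most $(n+1)^{2dm}=\exp\{o(n)\}$ subsets.

Given $A$, discard its boxes of volume below $\epsilon/m$, losing volume at most $\epsilon$. Consider a remaining box $B$ with side lengths $\lambda_l$. The integers $r_l=\lceil\log_2\{1/(\epsilon\lambda_l)\}\rceil$ satisfy
$$
\prod_l2^{r_l}\le(2/\epsilon)^d/\operatorname{vol}(B)\le M.
$$
Increase $r_1$ until the $r_l$ sum to $J$. Let $g^B$ be the sum of the members of system $r$ that vanish outside $B$.

Then $0\le g^B\le\mathbf 1_B$. Also, $g^B=1$ on the box $B^-$ obtained by removing $3\epsilon\lambda_l$ from both ends of each side, and $\operatorname{vol}(B\setminus B^-)\le6d\epsilon\operatorname{vol}(B)$. The boxes are disjoint, so no member is used twice. Property 3 therefore holds with $g^A=\sum_Bg^B$, $A^-=\bigcup_BB^-$ and $A^+=A$.

**Step 4: the upper bound $V^{\rm cut}(p)$.** A fixed union $A$ of grid cells belongs to both classes for large $m$. If $P(A)>p$, Lemma 3 applies with $A_n=A$ and $w=\mathbf 1_A$. Since $X$ has a density and $p<1$, such sets bring $E[k\mathbf 1_A]/P(A)^2$ arbitrarily close to $V^{\rm cut}(p)$.

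It remains to prove the upper bound $V^*$ when $m/m_n^*\to\infty$. By Lemma 3, it suffices to verify (7) for an $L^1$-dense family of functions $0\le w\le1$, since members with $E[w]>p$ then approximate $w^*$. Condition (7) is a problem of randomized quadrature. Step 5 uses independent local randomization, as in Bakhvalov (1959). Step 6 uses random frequencies, as in Krieg and Novak (2017).

**Step 5: stripes for the box class.** Let $w$ be constant on the cells of a fixed grid, with values in $\{0,1/\kappa,\dots,1\}$ for an integer $\kappa\ge2$. Cut each cell along the first coordinate into $\nu$ equal slabs. Cut each slab, in the same direction, into $\kappa^{s+1}$ equal strips numbered from $0$. Following Prouhet (1851), color strip $j$ by its base-$\kappa$ digit sum $\chi(j)$, modulo $\kappa$.

For each $\kappa$th root of unity $\omega\ne1$, the polynomial
$$
\sum_j\omega^{\chi(j)}z^j=\prod_{i=0}^s\ \sum_{l=0}^{\kappa-1}\big(\omega z^{\kappa^i}\big)^l
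$$
vanishes to order at least $s+1$ at $z=1$. So any polynomial in $j$ of degree at most $s$ has the same sum over each color. Consequently, any polynomial in $x_1$ of degree at most $s$ has the same integral over each color of a slab.

Independently in each slab, choose $\kappa w$ of the colors uniformly at random, and let $A_n$ be the union of the chosen strips. This is a union of at most $C\nu$ disjoint boxes, so we may take $\nu$ of order $m$.

Let $\|g\|_\beta\le1$. The slabs make independent, mean-zero contributions to $\int(\mathbf 1_{A_n}-w)g$. In each slab the degree-$s$ Taylor polynomial of $g$ in $x_1$ contributes nothing, so each contribution is $O(\nu^{-\beta-1})$. There are $O(\nu)$ slabs, so the second moment is $O(\nu^{-2\beta-1})=o(1/n)$.

**Step 6: stripes for the boundary class.** Let $w$ be smooth, with compact support in the open cube. Draw $\omega$ uniformly from $[\nu,2\nu]^d$ and, independently, $U$ uniformly from $[0,1]$. With $\operatorname{frac}$ denoting the fractional part, set
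$$
A_n=\{x:\operatorname{frac}(\omega\cdot x+U)<w(x)\}.
$$

We first bound the boundary. We have $\mathbf 1_{A_n}=\lfloor\Psi_0\rfloor-\lfloor\Psi_1\rfloor$, where $\Psi_0=\omega\cdot x+U$ and $\Psi_1=\Psi_0-w$. At any point of $\partial_rA_n$, one of the $\Psi_i$ is within $C\nu r$ of an integer. For large $\nu$, both have $x_1$-derivative in $[\nu/2,3\nu]$. Integrating along lines parallel to the first axis gives $\operatorname{vol}(\partial_rA_n)\le C_1\nu r$ for all $r$. We may therefore take $\nu=m/C_1$.

Now let $\|g\|_\beta\le1$. For integers $j\ne0$, define
$$
g_j=g\,\frac{1-\exp(-2\pi{\rm i}jw)}{2\pi{\rm i}j},
$$
extended by zero to $\mathbb R^d$. Then $\|g_j\|_\beta\le C|j|^{\beta-1}$. Write $\hat g_j(\xi)=\int g_j(x)\exp(2\pi{\rm i}\,\xi\cdot x)\,dx$. Parseval's identity in $U$, followed by averaging over $\omega$, gives
$$
E\Big(\int(\mathbf 1_{A_n}-w)g\Big)^2=\sum_{j\ne0}E|\hat g_j(j\omega)|^2=\sum_{j\ne0}(|j|\nu)^{-d}\int_{j[\nu,2\nu]^d}|\hat g_j(\xi)|^2\,d\xi .
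$$

Let $\Delta$ be the difference operator in $x_1$ with step $t=1/(4|j|\nu)$. Its Fourier multiplier has modulus at least one on $j[\nu,2\nu]^d$. By Plancherel's identity, the last integral is therefore at most
$$
\int|\Delta^{s+1}g_j|^2\,dx\le Ct^{2\beta}\|g_j\|_\beta^2\le C\nu^{-2\beta}|j|^{-2}.
$$
Summing over $j$ gives $O(\nu^{-2\beta-d})=o(1/n)$. This verifies (7) and completes the proof. ∎
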